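# The Random Fractional Matching Problem at Positive Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random fractional matching problem has been studied through a partition function in which every edge is occupied zero, one or two times. We ask which configurations dominate this partition function, and answer rigorously at every positive temperature. Neither of its two known saddle points does. The free energy is that of two independent integer matchings, and an explicit fraction of the vertices, strictly between 0 and 1, lies on cycles. These cycles are macroscopic: in a typical instance, their normalized lengths follow the Poisson–Dirichlet law of parameter 1/2. The same law describes the difference between two thermal samples of the integer matching problem.

## 1. Introduction

Statistical physics treats the cost of a random optimization problem as an energy, computes a free energy, and then sends the temperature to zero. The standard example is the random matching problem (RMP). Let $n$ be even. Give each edge $e\in E$ of the complete graph $K_n$ an independent weight $w_e\ge0$, where $w_e/n$ has a fixed density $\varrho$ with $\lim_{w\to0^+}\varrho(w)=1$. Put $a_e=e^{-\beta w_e}$, and $a^M=\prod_{e\in M}a_e$ for a set of edges $M$. The partition function is

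$$Y(\beta)=\sum_{M\text{ perfect matching}}a^M .$$

Mézard and Parisi [1] evaluated it by the replica method, and their prediction for the optimal cost is now a theorem [2, 3, 4]. Positive temperature took longer. Talagrand [5] treated a rectangular assignment problem at high temperature, and Shkrob [6] recently found the free energy of the bipartite problem at all temperatures.

The random fractional matching problem (RFMP) is the linear relaxation of the RMP. Its extreme points are half-integral, so after doubling one may consider the configurations

$$m_e\in\{0,1,2\},\qquad \sum_{v\ne u}m_{uv}+2m_{uu}=2\quad\text{for every }u .$$

In the standard version $m_{uu}=0$. In the loopy version $m_{uu}\in\{0,1\}$, and the loops have independent weights distributed like the others. A configuration consists of double edges, loops, and cycles of length at least three. We call the edges of these cycles *single edges*. Let $\mathsf c(m)$ be the number of cycles, $L_1\ge L_2\ge\cdots$ their lengths, and $L=\sum_iL_i$. For $\theta>0$ put

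$$Z=\sum_m\theta^{\mathsf c(m)}e^{-\beta H(m)},\qquad H(m)=\sum_em_ew_e+2\sum_um_{uu}w_{uu},\tag{1}$$

and write $\langle\cdot\rangle$ for the Gibbs average at fixed weights. The case $\theta=1$ is the partition function of Lucibello, Malatesta, Parisi and Sicuro [7], whose inverse temperature is our $2\beta$. The case $\theta=2$ is the assignment problem with a symmetric cost matrix.

Wästlund [3] found the exact mean optimal cost of the loopy RFMP with exponential weights. In [7], the finite-size corrections of both versions are derived from (1), with the help of his formula. That calculation uses a replica saddle point at which all order parameters coupled to single edges vanish. Its free energy is that of the integer configurations, whose total weight is $Y(2\beta)$. A second saddle point found in [7] has no double edges and corresponds to the travelling salesman problem. This raises a question. *Does either saddle point describe the Gibbs measure? If not, how many vertices lie on cycles, and how long are the cycles?*

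Poisson–Dirichlet laws are expected for long loops in many models [8]. They have been proved for interchange processes on the complete graph [9, 10], for annealed spatial permutations [11], and recently for the interchange process on lattices [12]. On sparse random graphs, Klippel [13] proved the existence of macroscopic loops in the loop model of quantum spin systems. None of these results covers (1), which has hard constraints and quenched weights.

To state the answer, let $(\xi_i)$ be a Poisson process of rate one on $(0,\infty)$. Consider the cavity equation

$$X\overset{d}{=}\Big(z+\sum_ie^{-\beta\xi_i}X^{(i)}\Big)^{-1},\tag{2}$$

where the $X^{(i)}$ are independent copies of $X$, independent of $(\xi_i)$. For each $z\ge0$ it has a unique solution $X_z$ in law on $(0,\infty)$ [6]. Let $X,X'$ be independent copies of $X_0$, and define

$$\phi(\beta)=-\mathbb E\ln X-\frac12\int_0^\infty\mathbb E\ln\big(1+e^{-\beta w}XX'\big)\,dw,\qquad \ell(\beta)=\frac1\beta\,\mathbb E\frac{XX'}{1+XX'} .$$

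Throughout, $\beta,\theta>0$ are fixed and loops may be allowed or forbidden. "With high probability" (whp) refers to $n\to\infty$.

**Theorem 1.** *In probability, $n^{-1}\ln Y(\beta)\to\phi(\beta)$ and $n^{-1}\ln Z\to2\phi(\beta)$. For every $\epsilon>0$ there is $c>0$ such that whp*

$$\big\langle\mathbb I\big(|L/n-\ell(\beta)|>\epsilon\big)\big\rangle\le e^{-cn}.$$

*Moreover $0<\ell(\beta)<1$, and $\beta\ell(\beta)\to1/2$ as $\beta\to\infty$.*

Thus integer configurations and configurations without double edges are both exponentially rare. In particular $\phi(2\beta)<2\phi(\beta)$, so the matching saddle point is subdominant at every positive temperature.

Let $\nabla$ be the space of nonincreasing nonnegative sequences with sum at most one. It is compact in the supremum metric. Put $\mathbf L=(L_1/L,L_2/L,\dots)\in\nabla$, with $\mathbf L=0$ if $L=0$. The law $\mathrm{PD}(\vartheta)$ is that of the ranked pieces in stick-breaking with independent $\mathrm{Beta}(1,\vartheta)$ fractions. Our main result is the following.

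**Theorem 2.** *For every continuous $f:\nabla\to\mathbb R$,*

$$\langle f(\mathbf L)\rangle\longrightarrow\int f\,d\,\mathrm{PD}(\theta/2)\qquad\text{in probability.}$$

The statement is quenched: it concerns the Gibbs measure of one typical instance. Since the limit has total mass one, short and mesoscopic cycles carry a vanishing fraction of the single edges. In the model of [7], two random vertices lie on the same cycle with limiting probability $\frac23\ell(\beta)^2$.

The proof also applies to the integer problem.

**Theorem 3.** *Let $M_1,M_2$ be independent Gibbs samples of the RMP with the same weights, and let $m=\mathbb I_{M_1}+\mathbb I_{M_2}$. Then $L=|M_1\triangle M_2|$ satisfies the bound of Theorem 1, and Theorem 2 holds with limit $\mathrm{PD}(1/2)$.*

Section 2 compares (1) with two independent monomer–dimer systems, at a precision sufficient to control all edge statistics. Section 3 cuts finitely many single edges and computes the law of the way their ends are glued together. The appendices contain three technical estimates.

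## 2. Cavity calculation

We use two further results of [6], in pseudodimension one. The Poisson-weighted infinite tree (PWIT) is the tree in which the edges from each vertex to its children have weights forming an independent copy of $(\xi_i)$.

* **(S1)** For $z>0$, iterate the recursion (2) on the PWIT, starting from $0$ or from $1/z$. Both sequences of iterates converge almost surely to the same limit, which has the law of $X_z$ [6, Lemma 2.1 and its proof].
* **(S2)** As $z\downarrow0$, the quantity $\phi_z(\beta)=\ln z+\int_z^\infty(1-s\,\mathbb EX_s)\,ds/s$ tends to the finite limit $\phi(\beta)$ [6, Theorem 1.1, Propositions 2.2 and 3.4].

Random error terms $o(n)$ are meant in probability. Second moments give $\sum_ea_e=n/(2\beta)+o(n)$ and $\max_u\sum_va_{uv}=o(n)$.

### 2.1 Monomers and the Bethe functional

For $z>0$ let $Y_z=\sum_Mz^{n-2|M|}a^M$, summed over all matchings, and let $P_z$ be the corresponding probability measure. Define cavity fields by

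$$x_{u\to v}=\Big(z+\sum_{i\ne u,v}a_{iu}x_{i\to u}\Big)^{-1},\qquad x_u=\Big(z+\sum_{i\ne u}a_{iu}x_{i\to u}\Big)^{-1}.\tag{3}$$

If all sums $\sum_ia_{iu}$ are at most $D$, the recursion on $(0,1/z]$ contracts the metric $\max|\ln x-\ln x'|$ by the factor $D/(z^2+D)$. Hence (3) has a unique solution on any finite weighted graph. For $e=uv$ put

$$\gamma_u=zx_u,\qquad \gamma_e=a_ex_{v\to u}x_u=\frac{a_ex_{u\to v}x_{v\to u}}{1+a_ex_{u\to v}x_{v\to u}}.\tag{4}$$

Then $\gamma_u+\sum_v\gamma_{uv}=1$, $\gamma_e\le a_e/z^2$, and $z^2\gamma_e(1-\gamma_e)=a_e\gamma_u\gamma_v$.

**Lemma 4** (Appendix A).

*(a) $X_z\to X$ in law as $z\downarrow0$. As $\beta\to\infty$, the law of $\beta^{-1}\ln X$ tends to the logistic law.*

*(b) Fix $z>0$ and a finite set $U$ of vertices. The neighbourhoods of these vertices, together with their cavity fields, converge in law to independent PWITs carrying the limits in (S1).*

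*(c) Suppose that the vertices of $U$ are joined in pairs by edges of arbitrary prescribed weights. Let $\psi_u$ be the value of $x_u$ when all edges inside $U$ are deleted. Then $x_{u\to v}-\psi_u\to0$ in probability for each pair $uv$.*

At the root $o$ of the PWIT, the Mecke formula for Poisson processes gives, for $z\ge0$,

$$\mathbb E\sum_i\gamma_{oi}^{\,j}=\int_0^\infty\mathbb E\Big(\frac{e^{-\beta w}X_zX_z'}{1+e^{-\beta w}X_zX_z'}\Big)^jdw .$$

The case $j=1$ reads

$$\beta^{-1}\mathbb E\ln(1+X_zX_z')=1-z\,\mathbb EX_z.\tag{5}$$

Lemma 4(b), with two roots, gives a law of large numbers for bounded local averages. The case $j=2$ therefore yields, for $z>0$,

$$1-\frac2n\sum_e\gamma_e^2\longrightarrow\ell_z:=z\,\mathbb EX_z+\frac1\beta\,\mathbb E\frac{X_zX_z'}{1+X_zX_z'}.\tag{6}$$

Since $zX_z\le1$, Lemma 4(a) shows that $\ell_z\to\ell(\beta)$ as $z\downarrow0$.

Consider now the vectors $q$ for which each $q^u=(q_u,(q_{uv})_v)$ is a probability vector, with $q_{uv}=q_{vu}$. On these define the Bethe functional

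$$F(q)=\sum_e\Big[q_e\ln\frac{a_e}{q_e}+(1-q_e)\ln(1-q_e)\Big]+\sum_uq_u\ln\frac z{q_u},\qquad \Phi_z=\max F .$$

Its concavity goes back to Vontobel [14]; see also [15]. We need a quantitative version that survives the limit $z\downarrow0$. For a probability vector $p$ let $\kappa(p)=\min_{i\ne j}(1-p_i-p_j)$, the mass outside its two largest entries.

**Lemma 5.** *On any finite weighted graph, $\Phi_z=F(\gamma)$ and*

$$F(\gamma)-F(q)\ge\frac16\sum_u\kappa(\gamma^u)\,\|q^u-\gamma^u\|_1^2 ,$$

*where isolated vertices contribute zero.*

*Proof.* Eliminating the variables $q_u$, we have $\partial F/\partial q_e=\ln\big[a_eq_uq_v/(z^2q_e(1-q_e))\big]$, which vanishes at $\gamma$. Put

$$S(p)=\sum_j\big[-p_j\ln p_j+(1-p_j)\ln(1-p_j)\big].$$

Then $F(q)-\frac12\sum_uS(q^u)$ is a linear function plus half the sum of the binary entropies of the $q_u$. It is therefore concave.

Let $\sum_jy_j=0$ and $b_j=y_j/p_j$. We have

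$$-S''(p)[y,y]=\sum_j\frac{y_j^2}{p_j}-\sum_j\frac{y_j^2}{1-p_j}=\sum_l\frac{p_l}{1-p_l}\sum_{\substack{i<j\\ i,j\ne l}}p_ip_j(b_i-b_j)^2,$$

because the inner sum equals $(1-p_l)\sum_jp_jb_j^2-p_lb_l^2$. The right side is at least

$$\kappa(p)\sum_{i<j}p_ip_j(b_i-b_j)^2=\kappa(p)\sum_j\frac{y_j^2}{p_j}\ge\kappa(p)\|y\|_1^2 .$$

Finally, $\kappa((1-t)\gamma^u+tq^u)\ge(1-t)\kappa(\gamma^u)$. Taylor's formula on the segment from $\gamma$ to $q$ gives the claim, with constant $\frac12\int_0^1(1-t)^2dt=\frac16$. ∎

Write $Y_z[h]$ and $\Phi_z[h]$ for the quantities obtained on replacing $a_e$ by $a_ee^{h_e}$.

**Lemma 6** (Appendices B and C). *For fixed $z>0$,*

$$\sup_{h\in[-1,1]^E}\big|\ln Y_z[h]-\Phi_z[h]\big|=o(n),\qquad \ln Y_z=n\phi_z(\beta)+o(n).$$

*Moreover $\ln Y(\beta)=n\phi(\beta)+o(n)$.*

**Lemma 7.** *For every $\epsilon>0$ there is $c>0$, independent of $z\in(0,1]$, such that for each fixed $z$, whp,*

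$$P_z\Big(\Big|\sum_eh_e\big(\mathbb I(e\in M)-\gamma_e\big)\Big|>\epsilon n\Big)\le e^{-cn}\qquad\text{for all }h\in[-1,1]^E .$$

*Proof.* Let $0<s\le1$. Since $\sum_e|q_e-\gamma_e|\le\frac12\sum_u\|q^u-\gamma^u\|_1$, Lemma 5 gives

$$\Phi_z[sh]-\Phi_z-s\sum_eh_e\gamma_e\le\sum_u\max_{0\le d\le2}\Big(\frac{sd}2-\frac{\kappa(\gamma^u)d^2}6\Big)\le s\sum_u\min\Big(1,\frac s{\kappa(\gamma^u)}\Big).$$

Now $\kappa(\gamma^u)$ is at least the minimum of $a_{iu}x_{i\to u}x_u$ over the three lightest edges $iu$. By Lemma 4(a,b), the logarithm of this minimum has a limit law, and these laws are tight over $z\in(0,1]$. The last sum over $u$ is thus at most $n\omega(s)+o(n)$, where $\omega$ does not depend on $z$ and $\omega(s)\to0$ as $s\to0$.

By Lemma 6 and Chernoff's inequality, the probability in the statement is at most $2\exp[-sn(\epsilon-\omega(s))+o(n)]$. Choose $s$ with $\omega(s)<\epsilon/2$. ∎

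### 2.2 Free energy and density of single edges

The next proposition says that, for linear statistics, $m_e$ behaves like a binomial variable with parameters $2$ and $\gamma_e$.

**Proposition 8.** *We have $\ln Z=2n\phi(\beta)+o(n)$. For every $\epsilon>0$ there is $c>0$ such that, for each sufficiently small fixed $z$, the following holds whp. For all $h\in[-1,1]^E$, each of the events*

$$\Big|\sum_eh_e(m_e-2\gamma_e)\Big|>\epsilon n,\qquad\Big|\sum_eh_e\big(\mathbb I(m_e=2)-\gamma_e^2\big)\Big|>\epsilon n$$

*has Gibbs probability at most $e^{-cn}$.*

*Proof.* Orienting its cycles turns a configuration into a permutation. With $\bar\theta=\max(2,\theta)$, this gives

$$\sum_{m:\,H(m)>C_0n}\bar\theta^{\,\mathsf c(m)}e^{-\beta H(m)}\le e^{-\beta C_0n/2}\,\bar\theta^{\,n}\prod_u\sum_ve^{-\beta w_{uv}/2}.\tag{7}$$

By the inequality of arithmetic and geometric means, the product is whp at most $(3/\beta)^n$. Fix $C_0$ so that (7) is whp at most $e^{(2\phi-1)n}$, and call $m$ *tame* if $H(m)\le C_0n$.

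A tame configuration has at most $n/r$ cycles longer than $r$. At most $C_0n/K$ of its cycles and loops contain a weight larger than $K$. In the whole graph, the expected number of cycles and loops of length at most $r$ with all weights at most $K$ is bounded. Since $r$ and $K$ are arbitrary, tame configurations have $o(n)$ cycles and loops, uniformly.

Superposing two perfect matchings shows that $Y^2$ is the sum of $2^{\mathsf c(m)}e^{-\beta H(m)}$ over configurations without loops or odd cycles. By Lemma 6 and (7), the tame ones carry most of this sum. Hence $Z\ge e^{2\phi n-o(n)}$.

Conversely, take a tame $m$. Delete its loops and one edge from each odd cycle. Put each double edge in both $M_1$ and $M_2$, and assign the remaining single edges alternately to $M_1$ and $M_2$. This map is injective: one recovers $m$ by closing the paths and putting loops on the isolated vertices. Each $M_i$ misses $o(n)$ vertices, and $e^{-\beta H(m)}\le a^{M_1}a^{M_2}$. A set $\mathcal B$ of tame configurations therefore has total weight at most

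$$e^{o(n)}\,Y_z^2\,P_z^{\otimes2}(\text{image of }\mathcal B).$$

Letting $z\downarrow0$ gives the upper bound on $Z$. We also obtain

$$\langle\mathbb I_{\mathcal B}\rangle\le e^{2(\phi_z-\phi)n+o(n)}\,P_z^{\otimes2}(\text{image of }\mathcal B).\tag{8}$$

Apply Lemma 7 with $\epsilon/3$, and call its constant $c_1$. For the first event, use the vector $h$ for each of $M_1$ and $M_2$. For the second, condition on $M_2$ and use $h_e\mathbb I(e\in M_2)$ for $M_1$; then use $h_e\gamma_e$ for $M_2$. In both cases the probability on the right of (8) is at most $2e^{-c_1n}$. Since $c_1$ does not depend on $z$, we have $2(\phi_z-\phi)<c_1/2$ for all small $z$. ∎

*Proof of Theorem 1.* The free energies are given by Lemma 6 and Proposition 8. A tame configuration has $L=n-2\sum_e\mathbb I(m_e=2)-o(n)$. The concentration of $L$ thus follows from Proposition 8 with $h\equiv1$, together with (6).

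Clearly $\ell>0$. Since $t/(1+t)<\ln(1+t)$, equation (5) at $z=0$ gives $\ell<1$. By Lemma 4(a), $\beta\ell(\beta)$ tends to the probability that a sum of two independent logistic variables is positive, which is $1/2$. ∎

## 3. Cycle lengths

Fix a continuous $f$ with $|f|\le1$, and let $\bar f=\int f\,d\,\mathrm{PD}(\theta/2)$. We shall prove that $\Psi=\langle f(\mathbf L)\rangle-\bar f$ tends to zero in $L^2$.

### 3.1 Cutting the cycles

Fix $k$. Draw the weights $w$, then a Gibbs sample $m$, and then a uniformly random set $g$ of $k$ single edges of $m$. This is possible whp. Denote the joint law by $\mathbb P$.

Let $\mathbf p\in\nabla$ list the fractions of $g$ lying on the different cycles. Given $m$, the fraction on cycle $i$ has mean $L_i/L$ and variance at most $L_i/(kL)$. Ranking does not increase supremum distances, so

$$\mathbb E\big[\|\mathbf p-\mathbf L\|_\infty^2\mid m\big]\le1/k.\tag{9}$$

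Let $U$ be the set of endpoints of $g$. Let $\mathcal A$ be the event that $L\ge\ell n/2$, that $|U|=2k$, and that no occupied edge outside $g$ joins two vertices of $U$. By Theorem 1, $\mathbb P(\mathcal A)\to1$. We work on $\mathcal A$ from now on.

Write $w_U$ for the weights of the edges joining distinct vertices of $U$, and $w^\circ$ for all the other weights. Let $m^\circ$ be $m$ with $g$ removed. The *cut data* are $\mathcal C=(U,w^\circ,m^\circ)$. The $k$ open paths of $m^\circ$ define a perfect matching $\pi$ of $U$.

Every perfect matching $g$ of $U$ completes $m^\circ$ to an outcome in $\mathcal A$, with the same value of $L$. It closes $\mathsf c(\pi,g)$ cycles, namely the cycles of $\pi\cup g$, and these determine $\mathbf p$. Let $Z^\circ$ be the partition function with the edges inside $U$ deleted. It is positive for large $n$ and depends only on $(U,w^\circ)$. The conditional law of $(g,w_U)$ given $\mathcal C$ is therefore proportional to

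$$\theta^{\mathsf c(\pi,g)}\,\Lambda\,\prod_{e\in g}a_e\;P(dw_U),\qquad\Lambda:=\frac{Z^\circ}Z=\langle I_U\rangle.\tag{10}$$

Here $P$ is the original law of the weights, and $I_U$ is the indicator that no edge inside $U$ is occupied. Formula (10) is exact. The whole effect of quenching the disorder is the factor $\Lambda$, which we now evaluate.

### 3.2 Factorization

Define a reference law $\mathbb Q$ on pairs $(w,g)$, where $g$ is a matching of $K_n$ with $k$ edges, by

$$\mathbb Q(dw,g)\propto P(dw)\prod_{e\in g}a_e .$$

On $\mathcal A$, the $\mathbb P$-probability of a given $g$, conditionally on $w$, is $O(n^{-k})$. The density of $\mathbb Q$ with respect to $P$ is of order $n^{-k}\prod_{e\in g}a_e$. Also, in a tame configuration with $L\ge\ell n/2$, at most a fraction $2C_0/(\ell K)$ of the single edges have weight above $K$. Hence, for any event $\mathcal B$ depending on $(w,g)$ and any $K$,

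$$\mathbb P(\mathcal B)\le C_{k,K}\,\mathbb Q(\mathcal B)+\frac{2kC_0}{\ell K}+o(1).\tag{11}$$

Call a quantity *negligible* if it tends to zero in probability when first $n\to\infty$ and then $z\downarrow0$, with $k$ fixed. By (11), a function of $(w,g)$ that is negligible under $\mathbb Q$ is also negligible under $\mathbb P$.

Let $\psi_u$, for $u\in U$, be the fields of Lemma 4(c), and put

$$\Psi^\circ=\frac{\langle f(\mathbf L)I_U\rangle}{\langle I_U\rangle}-\bar f .$$

Both are functions of $(U,w^\circ)$.

**Proposition 9.** *Under $\mathbb P$, the difference $\Psi-\Psi^\circ$ is negligible. So is the total variation distance between the conditional law of $g$ given $\mathcal C$ and the law*

$$\nu(g)\propto\theta^{\mathsf c(\pi,g)}\prod_{uv\in g}\frac1{1+\psi_u\psi_v}.\tag{12}$$

*Proof.* Let $\mathbb Q'$ be the law obtained by drawing $w$ from $P$, and then drawing $e_1,\dots,e_k$ independently with probabilities proportional to $a_e$. These edges are whp disjoint, and $\sum_ea_e$ is asymptotic to its mean. So the density of $\mathbb Q$ with respect to $\mathbb Q'$ tends to one in probability. The two laws are thus at distance $o(1)$ in total variation.

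Put

$$\chi_e(m)=\mathbb I(m_e=0)-(1-\gamma_e)^2=\big(\mathbb I(m_e=2)-\gamma_e^2\big)-(m_e-2\gamma_e).$$

For two independent Gibbs samples $m,m'$, let

$$R=\frac{\sum_ea_e\chi_e(m)\chi_e(m')}{\sum_ea_e}\in[-1,1].$$

Proposition 8, applied with $h_e=a_e\chi_e(m')$, shows that $\langle|R|\rangle$ is negligible.

Let $G$ be either $1$ or $f(\mathbf L)$. The usual two-replica computation gives, for nonempty $J\subseteq\{1,\dots,k\}$,

$$\mathbb E_{\mathbb Q'}\Big[\Big\langle G\prod_{i\in J}\chi_{e_i}\Big\rangle^2\,\Big|\,w\Big]=\big\langle G(m)G(m')R^{|J|}\big\rangle\le\langle|R|\rangle .$$

Expanding the product, we find that

$$\Big\langle G\prod_i\mathbb I(m_{e_i}=0)\Big\rangle-\langle G\rangle\prod_i(1-\gamma_{e_i})^2$$

is negligible.

For any fixed $m$ and $i\ne j$, the probability that an occupied edge joins $e_i$ to $e_j$ is at most $4\max_u\sum_va_{uv}/\sum_ea_e=o(1)$. We may therefore replace the product of indicators by $I_U$. By (4) and Lemma 4(c), it follows that

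$$\langle GI_U\rangle-\langle G\rangle\Lambda^*\ \text{ is negligible under }\mathbb Q,\qquad\Lambda^*:=\prod_{uv\in g}(1+a_{uv}\psi_u\psi_v)^{-2}.\tag{13}$$

Under $\mathbb Q$ each $\psi_u$ converges in law to $X_z$, and then to $X$. Hence $\Lambda^*\ge(1+\max_u\psi_u^2)^{-2k}$ is bounded away from zero in probability. The two cases of (13) now show that $\Psi-\Psi^\circ$ is negligible.

Let $\mathbb Q^\circ$ be the conditional law of $(g,w_U)$ under $\mathbb Q$, given $(U,w^\circ)$. The law (10) has density proportional to $\theta^{\mathsf c(\pi,g)}\Lambda$ with respect to $\mathbb Q^\circ$. Replacing $\Lambda$ by $\Lambda^*$ changes this law, in total variation, by at most

$$\max(\theta,\theta^{-1})^k\,\big(1+\max_u\psi_u^2\big)^{2k}\;\mathbb E_{\mathbb Q^\circ}|\Lambda-\Lambda^*| .$$

This bound does not depend on $m^\circ$. Since $\Lambda,\Lambda^*\le1$, it is negligible under $\mathbb Q$ by (13), and hence under $\mathbb P$.

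Finally, under $\mathbb Q^\circ$ the matching $g$ is uniform. The variables $a_e$, $e\in g$, are independent, and their law tends in total variation to the uniform law on $(0,1)$. Integrating them out gives (12), because

$$\int_0^1\frac{da}{(1+a\psi_u\psi_v)^2}=\frac1{1+\psi_u\psi_v}.\qquad∎$$

We also need a bound on the fields that is uniform in $k$. A random edge $uv$ of $g$ is a uniformly random single edge of $m$, and $\psi_u-x_{u\to v}$ is negligible. Apply (11) with $k=1$ to $x_{u\to v}$. For every $\eta>0$ we obtain a constant $B$, independent of $k$, such that

$$\limsup_{z\downarrow0}\,\limsup_{n\to\infty}\ \mathbb E\,\#\{u\in U:\psi_u>B\}\le\eta k.\tag{14}$$

### 3.3 Gluing the ends

We know nothing about the correlation between the fields and the pairing $\pi$. The next lemma holds for every $\pi$, so this correlation plays no role.

Recall that the Ewens law of parameter $\vartheta$ gives a partition of $j$ objects, with block sizes $r_i$, a probability proportional to $\prod_i\vartheta(r_i-1)!$. Its mean number of blocks is $\sum_{i=0}^{j-1}\vartheta/(\vartheta+i)$. By Kingman's representation, it arises by placing the objects independently in boxes whose probabilities have law $\mathrm{PD}(\vartheta)$ [16, Chapters 2 and 3].

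**Lemma 10.** *For every $\epsilon>0$ there is $\delta>0$ with the following property. Given $B$, let $k$ be large enough. Let $\pi$ be any perfect matching of $2k$ points carrying fields $\psi_u>0$, at most $\delta k$ of which exceed $B$. Then $|\mathbb E_\nu f(\mathbf p)-\bar f|\le\epsilon$.*

*Proof.* Call an edge of $g$ *good* if both its fields are at most $B$, and let $b=1/(1+B^2)$. Given $g$, mark each good edge $uv$ independently with probability $b(1+\psi_u\psi_v)\in[b,1]$. In the joint law of $g$ and the marks, every marked edge has the same weight $b$.

Condition on the unmarked edges. Together with $\pi$ they form some closed cycles and some paths, which we call *strands*. The marked edges form a perfect matching of the ends of the strands, with probability proportional to $\theta^{\mathsf c(\pi,g)}$. A given set of $r$ strands can be joined into one cycle in $2^{r-1}(r-1)!$ ways. The partition of the strands into cycles therefore has exactly the Ewens law of parameter $\theta/2$.

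Give each edge of $\pi$ mass $1/k$, so that $\mathbf p$ lists the masses of the cycles. We show that each strand has small mass, and that together the strands carry almost all the mass.

At most $\delta k$ edges of $g$ are not good. For large $k$, a strand of mass above $3\delta$ thus contains $\lceil\delta k\rceil$ unmarked edges that are consecutive among the good edges of a cycle of $\pi\cup g$. Given $g$, this happens somewhere with probability at most $k(1-b)^{\delta k}$.

Now let $r_\Gamma$ be the number of good edges on a cycle $\Gamma$ of $\pi\cup g$. Given $g$, the mean number of good edges on cycles without a mark is at most

$$\sum_\Gamma r_\Gamma(1-b)^{r_\Gamma}\le\frac1b\sum_\Gamma\big[1-(1-b)^{r_\Gamma}\big].$$

The last sum is at most the conditional mean number of cycles with a mark. These are the blocks of the Ewens partition, whose mean number is $O(\ln k)$. The total mass $\sigma$ of the strands therefore satisfies

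$$\mathbb E(1-\sigma)\le\delta+O\big(\ln k/(bk)\big).$$

Finally, place the strands independently in boxes with probabilities $(P_i)\sim\mathrm{PD}(\theta/2)$. The mass in box $i$ has conditional mean $\sigma P_i$, and the sum of the variances is at most the largest strand mass. Adding the closed cycles changes the ranked sequence by at most $1-\sigma$. In this coupling,

$$\mathbb E\|\mathbf p-(P_i)\|_\infty\le\sqrt{3\delta}+2\delta+o(1)\qquad(k\to\infty),$$

uniformly in $\pi$ and in the fields. Since $f$ is uniformly continuous, the lemma follows. ∎

*Proof of Theorem 2.* Given $\epsilon>0$, take $\delta$ from Lemma 10, and $B$ from (14) with $\eta=\epsilon\delta$. Then take $k$ so large that Lemma 10 applies and, by (9), $\mathbb E|f(\mathbf p)-f(\mathbf L)|\le\epsilon$. We have

$$\mathbb E\Psi^2=\mathbb E\big[\Psi\,(f(\mathbf L)-\bar f)\big]\le\mathbb E\big[\Psi^\circ(f(\mathbf p)-\bar f)\big]+2\,\mathbb E|\Psi-\Psi^\circ|+2\epsilon+o(1).$$

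Condition the first term on $\mathcal C$, which determines $\Psi^\circ$. By Proposition 9 we may replace the conditional law of $g$ by $\nu$, at a negligible cost. By (14) and Markov's inequality, the hypothesis of Lemma 10 fails with limiting probability at most $\epsilon$. Letting $n\to\infty$ and then $z\downarrow0$ gives $\limsup_n\mathbb E\Psi^2\le8\epsilon$. ∎

*Proof of Theorem 3.* The configuration $m$ now has weight $2^{\mathsf c(m)}e^{-\beta H(m)}$ if it has no loops or odd cycles, and zero otherwise. The partition function is $Y^2=e^{2\phi n+o(n)}$. Hence (7) and (8) hold, and with them Proposition 8 and the concentration of $L$.

In Section 3.1, draw $g$ from $M_1\setminus M_2$, which contains half the edges of each cycle. Record $(M_1\setminus g,M_2)$ in the cut data. Every perfect matching of $U$ completes $M_1\setminus g$ to a perfect matching, and the weight of a pair of matchings has no factor depending on its cycles. So (10) holds with $\theta=1$, and the rest of Section 3 applies unchanged. ∎

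## 4. Conclusions

At every positive temperature, the RFMP has the free energy and the linear edge statistics of two independent integer matchings. Its single edges cover a fraction $\ell(\beta)$ of the vertices, with $\ell(\beta)\sim1/(2\beta)$ at low temperature, and they form macroscopic cycles. The cycle weight $\theta$ affects neither the free energy nor $\ell(\beta)$, but it fixes the parameter of the Poisson–Dirichlet law. Loops affect none of these quantities.

These results do not contradict the optimal costs obtained in [7]. The ratios $\phi(2\beta)/\beta$ and $2\phi(\beta)/\beta$ have the same limit as $\beta\to\infty$, so the subdominant saddle point still gives the correct ground-state energy. It would be interesting to evaluate around the dominant solution the fluctuation determinant that is left open in [7]. Our estimates are for fixed $\beta$. They do not describe how the macroscopic cycles disappear when $\beta$ grows with $n$.

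## Appendix A. Cavity fields

*Proof of Lemma 4(a).* Let $0\le z\le1$ and $\beta\ge\beta_0>0$. Put $V=\beta^{-1}\ln X_z$ and $T(x)=\Pr(V>x)$, and let $-\mu$ be a median of $V$.

By (5), $\mathbb E(V+V')_+\le1$. Hence $T(x)\le(2x)^{-1/2}$ for $x>0$. By (2), $V\le\min_i(\xi_i-V_i)$. Hence $T(x)\le\exp[-\mathbb E(x+V)_+]$, and so $T(\mu+y)\le e^{-y/2}$ for $y\ge0$. For $x>0$, equation (2) also gives

$$\begin{aligned}\Pr(V\le-x)&\le e^{-\beta x}+\int_0^\infty\mathbb E\min\big(1,e^{\beta(V-x-w)}\big)\,dw\\&\le e^{-\beta x}+\int_x^\infty T(y)\,dy+\frac{T(x/2)+e^{-\beta x/2}}\beta .\end{aligned}\tag{15}$$

If $\mu>0$, take $x=\mu$. The left side is at least $1/2$. By the two bounds on $T$, the right side tends to zero as $\mu\to\infty$. Thus $\mu$ is bounded above, uniformly in $z$ and $\beta$. The upper tail of $V$ is then uniformly exponential, and (15) shows that $V$ is tight.

The estimate (15) with $x=K/2$ also shows that $\sum_{\xi_i>K}e^{\beta(V_i-\xi_i)}\le e^{-\beta K/2}$ with probability tending to one as $K\to\infty$, uniformly. We may therefore pass to weak limits in (2). As $z\downarrow0$, every limit solves (2) with $z=0$, and so is $X$. As $\beta\to\infty$ with $z=0$, every limit solves $V\overset d=\min_i(\xi_i-V_i)$. The only solution of this equation is the logistic law [2, Lemma 5]. ∎

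*Proof of Lemma 4(b,c).* The recursion (3) reverses order. Its solution therefore lies between the iterates of orders $r$ and $r+1$ started from zero.

Call an edge *heavy* if its weight exceeds $K$. Deleting the heavy edges changes the $r$-th iterate at $u$ by at most $C(z,r)\sum\prod a_e$. Here the sum runs over the non-backtracking walks of length at most $r$ explored by the recursion in which exactly the last edge is heavy. Its mean is $O(e^{-\beta K})+o(1)$. The same holds for $x_{u\to v}$ in case (c), since a walk must return to $U$ before it can use a prescribed edge. The corresponding bound also holds on the PWIT.

After this deletion, the neighbourhoods of the vertices of $U$, without the prescribed edges, are whp disjoint trees. They converge to independent truncated PWITs. On such trees, the iterates for $x_{u\to v}$ and for $\psi_u$ coincide. Let $n\to\infty$, then $K\to\infty$, and finally $r\to\infty$ using (S1). ∎

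## Appendix B. Evaluation of the monomer–dimer partition function

We prove the first two claims of Lemma 6 by the local method of [17, 18]. By Lemma 5 and the envelope theorem,

$$\frac{\partial\Phi_z}{\partial\ln a_e}=\gamma_e,\qquad\frac{\partial\Phi_z}{\partial\ln z}=\sum_u\gamma_u .$$

The corresponding derivatives of $\ln Y_z$ are $P_z(e\in M)$ and $\sum_uP_z(u\text{ unmatched})$. Both $\gamma_e$ and $P_z(e\in M)$ are at most $a_e/z^2$. So deleting an edge changes each of $\ln Y_z[h]$ and $\Phi_z[h]$ by at most $3a_e/z^2$. In particular, both equal $n\ln z+o(1)$ as $z\to\infty$.

Delete the edges of weight above $K$, and then all edges at vertices whose remaining degree exceeds $\Delta$. The expected sum of the deleted $a_e$ is an arbitrarily small multiple of $n$ if $K$, and then $\Delta$, is large. It thus suffices to prove the first claim on the remaining graph $\mathcal G$. Its weighted degrees are at most $D=3\Delta$, for every $h$.

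For fixed $r$, all but $o(n)$ vertices of $\mathcal G$ have a tree as their $(r+1)$-neighbourhood. Let $u$ be such a vertex, and let $s\ge z$. We have $P_s(u\text{ unmatched})=sY_s(\mathcal G-u)/Y_s(\mathcal G)$. By the identity

$$Y_s(\mathcal G)=sY_s(\mathcal G-u)+\sum_ia_{iu}e^{h_{iu}}\,Y_s(\mathcal G-u-i),$$

these ratios obey the cavity recursion along the tree, with boundary values in $[(s+D/s)^{-1},s^{-1}]$. The contraction noted after (3) gives

$$|P_s(u\text{ unmatched})-\gamma_u(s)|\le C(z,D)\Big(\frac D{z^2+D}\Big)^r .$$

At every vertex this difference is also at most $D/s^2$. Sum over $u$, integrate against $ds/s$ from $z$ to infinity, and let $n\to\infty$ and then $r\to\infty$. This proves the first claim, uniformly in $h$.

On the complete graph,

$$\frac{\Phi_z}n=\ln z+\int_z^\infty\Big(1-\frac1n\sum_u\gamma_u(s)\Big)\frac{ds}s .$$

The bracket is at most $2\sum_ea_e/(ns^2)$, and it tends to $1-s\,\mathbb EX_s$ by Lemma 4(b). This proves the second claim. ∎

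## Appendix C. On the completion of partial matchings

We prove the last claim of Lemma 6. The upper bound follows from $Y\le Y_z$ and (S2). For the lower bound we complete partial matchings in an expander, as in [19, 4, 6].

Fix $\delta\in(0,1)$. Write $w_e=\min(w_e',w_e'')$ with independent variables, whose survival functions are the powers $1-\delta$ and $\delta$ of that of $w_e$. The weights $(1-\delta)w'_e$ satisfy our hypothesis. So the monomer–dimer partition function $Y_z'$ of $w'$ obeys

$$\ln Y_z'=n\phi_z(\beta')+o(n),\qquad\beta'=\beta/(1-\delta).$$

Let $\eta>0$ be small, and let $M$ be a fixed matching that misses at most $\eta n$ vertices. Split the vertices into two sides of size $N=n/2$, with every edge of $M$ crossing. Join each vertex to its 13 nearest vertices on the other side, according to $w''$. The resulting graph $\mathcal D$ has the following two properties whp.

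First, $\sum_{e\in\mathcal D}(w_e'')^2\le C_\delta n$, by the law of large numbers on each side. Second, every set of $s\le N/3$ vertices on one side has at least $2s$ neighbours. Indeed, the probability that this fails on a given side is at most

$$\sum_{1\le s\le N/3}\binom Ns\binom N{2s}\Big(\frac{2s}N\Big)^{13s}\le\sum_{1\le s\le N/3}\Big[2e^3\Big(\frac{2s}N\Big)^{10}\Big]^s=o(1).$$

Call $M$ *completable* if both properties hold. Suppose that $j$ vertices are currently unmatched on each side, and grow alternating trees from each of these two sets. Until an augmenting path is found, each step doubles the reached set or brings it above $N/2$. Once both sets exceed $N/2$, an edge of $\mathcal D$ joins them. So there is an augmenting path with $O(1+\ln(N/j))$ edges.

Summing over $j\le\eta N$, we obtain a perfect matching $M^+$ with $|M\triangle M^+|\le\tau n$, where $\tau=O(\eta\ln(1/\eta))$. By the Cauchy–Schwarz inequality, the edges of $M^+\setminus M$ have total weight at most $n\sqrt{C_\delta\tau}$.

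The matching $M$ is determined by $M^+$, by the subset $M^+\setminus M$, and by the set $A=M\setminus M^+$. Hence

$$\sum_{M\text{ completable}}a^M\le Y\,e^{\beta n\sqrt{C_\delta\tau}}\sum_{i\le\tau n}\binom Ni\sum_{|A|\le\tau n}a^A .$$

The last sum is at most $\tau^{-\tau n}\exp(\tau\sum_ea_e)$. The right side is therefore whp at most $Ye^{\alpha(\eta)n}$, where $\alpha(\eta)\to0$ as $\eta\to0$.

Each $M$ is completable with probability $1-o(1)$, independently of $w'$. By Markov's inequality, the completable matchings whp carry at least half of the $w'$-Boltzmann weight of all matchings missing at most $\eta n$ vertices. Since $w\le w'$, for $z\le1$ we obtain

$$Y_z'\le2Ye^{\alpha(\eta)n}+z^{\eta n}Y_1' .$$

By (S2), for small $z$ the second term is exponentially smaller than $Y_z'$. Letting $z\downarrow0$ and then $\eta\downarrow0$ gives $\ln Y\ge n\phi(\beta')-o(n)$. The function $\phi$ is a finite limit of convex functions of $\beta$, so it is continuous. Letting $\delta\downarrow0$ completes the proof. ∎
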